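# On the VC Dimension of Quantum Circuit Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

Chen et al. bounded the Vapnik–Chervonenkis (VC) dimension of quantum circuit classifiers that load each of $d$ features into $n/d$ qubits before any trainable gate is applied. Their proof treats the circuit output as a trigonometric polynomial in $2d$ angles. In this article, we replace that analysis by one use of the binomial expansion: $m$ copies of a pure qubit state lie in a fixed space of dimension $m+1$. For any fixed pure single-qubit encoding, this gives $d_{VC}\le(m+1)^{2d}$. Here $m=n/d$ for a general trainable unitary, and $m=\min(n/d,\lceil 2L/d\rceil+1)$ for the depth-$L$ controlled-Z ring ansatz read out on $d$ adjacent qubits. Both bounds are strictly smaller than the original ones. We also recover the lower bound $d_{VC}\ge2$ for the original encoding. The proofs use only elementary linear algebra.

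CCS Concepts: • **Theory of computation** → **Machine learning theory**;

Additional Key Words and Phrases: VC dimension, quantum circuit learning, symmetric subspace

## 1 INTRODUCTION

### 1.1 Background

In quantum circuit learning (QCL), classical data are loaded into qubits, a trainable circuit is applied, and a prediction is read from expectation values. Mitarai et al. [2] suggested that unitarity protects such models from overfitting. Chen et al. [1] supported this with a theorem: for their input layer, the VC dimension has an upper bound independent of the circuit depth. For the hardware-efficient ansatz (HEA), they gave a refined bound that grows with the depth and then saturates.

### 1.2 Our Results

We give a shorter proof of this theorem, namely of all the inequalities in Table 1 of [1], under the same assumptions. The idea is to count the dimensions occupied by the input *state vectors*, rather than the Fourier modes of the output *functions*. The qubits that can affect the output always have their state in one subspace of dimension $D=(m+1)^d$. Any $D^2+1$ of the corresponding density matrices are linearly dependent, and the signs in a dependence give a labeling that no circuit realizes.

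This argument never uses the formula for the input gates. The upper bounds therefore hold for every fixed pure single-qubit encoding.

### 1.3 Related Works

Chen et al. [1] combine the Fourier description of Schuld et al. [3] with the dimension theorem of Cover [4] and Dudley [5]. We keep their overall strategy of bounding a linear dimension. Their light-cone idea and their reduction of the lower bound to single-qubit rotations are also kept, and both are proved here. Gil Vidal and Theis [6] use Fourier analysis to study repeated encoding, and Caro et al. [7] use trigonometric polynomials to obtain encoding-dependent generalization bounds. A later article by Chen et al. [8] treats data re-uploading and constructs a linear lower bound. We do not reprove those extensions.

Gyurik et al. [9] give the argument closest to ours. They bound the VC dimension by $r^2+1$ when the images of all observables lie in a common $r$-dimensional space. The observables here can have full rank, so we make the corresponding count on the states. Banchi et al. [10] observe, through an information-theoretic bound, that embeddings confined to a small subspace can generalize well.

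The space spanned by identical copies of pure states is the well-known symmetric subspace [11]. Our last step is the standard sign argument for linear classifiers, which underlies [4, 5]. Neither ingredient is new. Our contribution is to show that they prove the theorem of [1] directly, with smaller bounds.

### 1.4 Organization

Section 2 defines the model. Section 3 states the bounds and compares the two proofs, and Section 4 concludes. The complete proof is in Appendix A.

## 2 METHODS

### 2.1 Circuit Ansatz

Let the feature dimension $d$ divide the number of qubits $n$. Qubits are indexed modulo $n$. An *encoding* is a fixed map $t\mapsto|\psi(t)\rangle$ from $[-1,1]$ to unit vectors of $\mathbb C^2$. A data point $\boldsymbol x=(x_0,\dots,x_{d-1})\in[-1,1]^d$ is loaded as

$$|\Psi(\boldsymbol x)\rangle=\bigotimes_{j=0}^{n-1}|\psi(x_{j\bmod d})\rangle .$$

With $R_Y(\alpha)=e^{-i\alpha Y/2}$ and $R_Z(\alpha)=e^{-i\alpha Z/2}$, the encoding of [1] is

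$$|\psi(t)\rangle=R_Z(\arccos t^2)\,R_Y(\arcsin t)\,|0\rangle. \tag{1}$$

A trainable unitary $W$, independent of $\boldsymbol x$, is then applied. There are two cases.

- **General.** $W$ is any $n$-qubit unitary.
- **CZ-HEA 1D PBC** (periodic boundary condition). $W=U_LE\,U_{L-1}\cdots E\,U_0$, where $L\ge0$ is the depth. Each $U_k$ applies a rotation $R_ZR_Y$ with free angles to every qubit, and $E=\prod_jCZ(j,j+1)$ is the ring of controlled-Z gates. For $n=1$, take $E=I$.

### 2.2 Problem Formulation—Classification and VC Dimension

Given real weights $\gamma_i$ and a real threshold $\tau$, define

$$O=\sum_{i=0}^{d-1}\gamma_iZ_i-\tau I,\qquad f(\boldsymbol x)=\langle\Psi(\boldsymbol x)|W^\dagger OW|\Psi(\boldsymbol x)\rangle .$$

The classifier outputs 1 if $f(\boldsymbol x)>0$ and 0 otherwise. The hypothesis set is obtained by varying $W$, $\boldsymbol\gamma$, and $\tau$. It *shatters* a set of points if it realizes every binary labeling of them. Its VC dimension $d_{VC}$ is the largest size of a shattered set.

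## 3 RESULTS AND DISCUSSION

### 3.1 Limitation of the VC Dimension

**Theorem.** *In the model of Section 2, let $m=n/d$ for the general ansatz, and let $m=\min(n/d,\lceil 2L/d\rceil+1)$ for CZ-HEA 1D PBC.*

*(a) For every encoding, $d_{VC}\le(m+1)^{2d}$.*

*(b) For the encoding (1), $d_{VC}\ge2$. This holds even if $\tau=0$ and $\boldsymbol\gamma$ is fixed to any nonzero vector.*

The proof is given in Appendix A. Table 1 compares the result with [1].

**Table 1. Upper Bounds on the VC Dimension**

| Ansatz | Chen et al. [1] | This article |
|---|---|---|
| General | $\left(2\frac nd+1\right)^{2d}$ | $\left(\frac nd+1\right)^{2d}$ |
| CZ-HEA 1D PBC | $\left(2\min\left(\frac nd,\left\lceil\frac{2L+1}{d}\right\rceil+1\right)+1\right)^{2d}$ | $\left(\min\left(\frac nd,\left\lceil\frac{2L}{d}\right\rceil+1\right)+1\right)^{2d}$ |

*Note:* $d$ divides $n$. For the encoding (1), both articles give the lower bound 2 in both rows.

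In each row, the new bound is strictly smaller, so the theorem of [1] follows in full. Appendix A.2 of [1] also states a variant with $(2L+1)/d$ copies per feature. With this count rounded up to an integer $c$, the variant follows too, since

$$m+1\le\min(n/d,c)+2\le2\min(n/d,c)+1 .$$

### 3.2 Comparison of the Proofs

The proof in [1] writes the input density matrix in terms of two angles per feature. It expands the output in a trigonometric basis, tracks the degree in each angle, and uses an inner product to show that the coefficients are real. It then counts basis functions and cites the Cover–Dudley theorem. This is carried out for one feature and then extended to $d$ features.

Here the single identity (3) replaces all of the trigonometric analysis, and the sign argument is written out instead of cited. One light cone is taken for the whole observable, so both ansatzes and all $d$ are handled together.

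The shorter count is also sharper. The two angles of a feature describe a point on the Bloch sphere. Counting all trigonometric polynomials of degree at most $m$ in each angle treats that sphere as a torus and gives $(2m+1)^2$ dimensions per feature. At most $(m+1)^2$ can occur.

### 3.3 Overfitting Issue

For the HEA, our bound is constant once $d+2L\ge n$. Further layers add parameters, but they cannot enlarge the subspace containing the inputs. Any generalization guarantee computed from this bound therefore stops deteriorating with depth.

For the circuits of [1, Section 3.5], with $d=2$, $L=4$, and $n=4,6,8,10$, the upper bounds decrease from $(625,2401,6561,14641)$ to $(81,256,625,1296)$.

## 4 CONCLUSIONS

The VC dimension upper bounds of [1] follow from the fact that identical pure qubit states span a small space, together with locality in the HEA case. The resulting proof needs no Fourier expansion and gives smaller bounds. It does require a fixed pure encoding applied before the trainable circuit. We do not claim that the bounds are tight.

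## A APPENDICES

### A.1 VC Dimension Upper Bound

*Step 1: The output sees at most $m$ copies of each feature.* We claim that $W^\dagger OW$ acts only on a fixed set $J$ of $md$ consecutive qubits. If $m=n/d$, take all the qubits.

Otherwise, the ansatz is the HEA and $d+2L\le md<n$. Conjugation by $U_k$ does not enlarge the support of an operator. Conjugation by $E$ adds at most the neighbors of the support, because the CZ gates commute and those disjoint from the support cancel. Since $O$ is supported on $\{0,\dots,d-1\}$, the operator $W^\dagger OW$ is supported on $\{-L,\dots,d-1+L\}$. Thus $J=\{-L,\dots,md-1-L\}$ works.

Since $d$ divides $n$, each feature occurs exactly $m$ times in $J$. Grouping these qubits by feature, we can write every model function as

$$f(\boldsymbol x)=\langle\Phi(\boldsymbol x)|A|\Phi(\boldsymbol x)\rangle,\qquad |\Phi(\boldsymbol x)\rangle=\bigotimes_{i=0}^{d-1}|\psi(x_i)\rangle^{\otimes m}, \tag{2}$$

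where $A$ is Hermitian and independent of $\boldsymbol x$.

*Step 2: The copies lie in a small space.* Let $|e_k\rangle$ be the sum of all $m$-qubit basis states with exactly $k$ ones. For any $a,b\in\mathbb C$,

$$(a|0\rangle+b|1\rangle)^{\otimes m}=\sum_{k=0}^{m}a^{m-k}b^k|e_k\rangle. \tag{3}$$

Hence every $|\Phi(\boldsymbol x)\rangle$ lies in $V=\operatorname{span}(|e_0\rangle,\dots,|e_m\rangle)^{\otimes d}$, which has dimension $D=(m+1)^d$.

*Step 3: A linear dependence forbids a labeling.* The Hermitian operators on $V$ form a real vector space of dimension $D^2$. So for any $N>D^2$ points $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(N)}$, there are real numbers $\lambda_s$, not all zero, with

$$\sum_{s=1}^N\lambda_s\,|\Phi(\boldsymbol x^{(s)})\rangle\langle\Phi(\boldsymbol x^{(s)})|=0 .$$

After negating the relation if necessary, some $\lambda_s$ is positive. Multiplying by $A$ and taking the trace gives, by (2),

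$$\sum_{s=1}^N\lambda_sf(\boldsymbol x^{(s)})=0\quad\text{for every model function } f .$$

Give $\boldsymbol x^{(s)}$ the label 1 exactly when $\lambda_s>0$. If some $f$ realized this labeling, every term of the last sum would be nonnegative and at least one would be positive, a contradiction. Hence $d_{VC}\le D^2=(m+1)^{2d}$. ∎

### A.2 VC Dimension Lower Bound

It suffices to treat the HEA, since the general ansatz contains it. Take $\tau=0$, and set all trainable angles to zero except for a rotation $R_Y(\alpha_i)$ on each qubit $i<d$ in $U_0$. The rest of $W$ is diagonal and commutes with $O$.

Up to phase, (1) gives $|\psi(0)\rangle=|0\rangle$ and $|\psi(1)\rangle=R_Y(\pi/2)|0\rangle$. Thus

$$f(\boldsymbol x)=\sum_{i=0}^{d-1}\gamma_i\cos\left(\alpha_i+\tfrac\pi2x_i\right)\qquad\text{for }\boldsymbol x\in\{0,1\}^d .$$

Choose $\alpha_i=\alpha$ if $\gamma_i\ge0$, and $\alpha_i=\alpha+\pi$ otherwise. Then

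$$f(0,\dots,0)=\|\boldsymbol\gamma\|_1\cos\alpha,\qquad f(1,\dots,1)=-\|\boldsymbol\gamma\|_1\sin\alpha .$$

The values $\alpha=\pm\pi/4,\ \pm3\pi/4$ give all four sign patterns. These two points are therefore shattered, and $d_{VC}\ge2$. ∎
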